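# What Is a Promise Worth? A Sharp Discount Threshold for Worst-Case Planning with \$FLTL Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal logic \$FLTL specifies non-Markovian rewards by constraining when they are paid. Its solution methods assume a *reward-normal* formula, which leaves the payer no real choice. We ask what any formula that can be honored is worth to an agent who must plan for the least generous way of honoring it. The agent acts in a finite decision process and observes states but not payments. The answer turns on the discount factor $\beta$ and on the *span* $k$ of the formula, which bounds the distance between the missed payments needed to witness a violation. For each $k$ and each rational $0<\beta<1$, we show that the existence of a policy guaranteeing a given value is decidable for the class of formulae of span at most $k$ if and only if $\beta+\cdots+\beta^k\le 1$. The threshold is $(\sqrt5-1)/2$ for span two and $1/2$ for the whole language. Up to the threshold, formula progression reduces the problem to a finite MDP. Above it, the problem is undecidable for one fixed formula with two propositions, for both deterministic and randomised policies, and some processes have no computable optimal policy. The finite MDP then still yields a policy within a factor $\beta+\cdots+\beta^k$ of the optimum.

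## 1 INTRODUCTION

Rewards in decision-theoretic planning often depend on the history of the process. The usual treatment describes the rewarded histories in a temporal logic, and compiles this description into a finite Markov decision process (MDP) whose states remember what is needed (Bacchus et al., 1996; Brafman et al., 2018).

Among the logics used for this purpose, \$FLTL (Thiébaux et al., 2002) is unusual. It contains a constant \$ meaning that a reward is paid now, so a formula is a *constraint* on payments. Such a constraint can leave the payer some discretion: a request will be rewarded within two steps, say, or a debt will be settled either at once or by instalments. Thiébaux et al. set these formulae aside by requiring reward-normality, and leave to future work the processes in which it is uncertain which rewards arrive and when.

This paper asks what such a formula is worth. We read it as a promise that is certain to be kept, though perhaps as cheaply as possible, and look for the policy with the best guaranteed value. Policies remain functions of the state history, as in the original framework, so they do not observe payments. For reward-normal formulae the guaranteed value is the usual value. For the others, the question is whether compilation into a finite MDP is still possible. To our knowledge it has not been studied.

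It turns out that the discount factor decides. If a missed payment can matter for at most $k$ steps, then the worst it can cost the payer is a payment at each of these steps, worth $\beta+\cdots+\beta^k$ in all. When this sum is at most 1, we show that paying only when forced is cheapest on every trajectory. A small change to formula progression then produces a finite MDP.

Our main contribution is the converse. As soon as the sum exceeds 1, by however little, exact planning is undecidable. This holds for a single formula, which for $k=2$ has two propositions and looks two steps ahead. Planning against that formula is therefore an ordinary MDP problem at $\beta=0.61$ and is undecidable at $\beta=0.62$.

Section 2 recalls decision processes and \$FLTL. Section 3 defines the value of a promise, states the threshold theorem and gives the translation into a finite MDP. Section 4 presents the undecidability construction and shows what remains computable above the threshold. Section 5 compares the results with earlier work. All proofs are in the appendix.

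## 2 BACKGROUND

### 2.1 PROCESSES, POLICIES AND BEHAVIORS

A *decision process* $D=\langle S,s_0,A,\Pr\rangle$ has a finite set $S$ of states, an initial state $s_0$, a finite nonempty set $A(s)$ of actions at each state, and rational transition probabilities $\Pr(s,a,s')$. Each state is a set of propositions. The discount factor $\beta$ is always rational, with $0<\beta<1$.

A *history* is a nonempty finite sequence $w$ of states, and $|w|$ is its number of transitions. It is *feasible* if it starts at $s_0$ and each transition has positive probability under some action. For an infinite sequence $\Gamma\in S^\omega$, we write $\Gamma(i)$ for the history $\Gamma_0\cdots\Gamma_i$.

A *policy* $\pi$ maps each history to a distribution over the applicable actions. It is *deterministic* if these distributions are point masses. The *weight* $m_\pi(w)$ of a history is $\beta^{|w|}$ times the probability that the process begins with $w$ under $\pi$. A *behavior* $B$ is a set of histories, at each of which a unit reward is paid. The value of $\pi$ under $B$ is
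$$V(\pi,B)=\sum_{w\in B}m_\pi(w).$$

An *expanded MDP* (XMDP) for $B$ pairs each state with a deterministically updated summary of the history, in such a way that the pair determines the reward. If the XMDP is finite, policy iteration computes its exact value and a deterministic stationary policy that maximises $V(\cdot,B)$ among all policies (Puterman, 1994).

### 2.2 \$FLTL AND PROGRESSION

Formulae are built from $p$, $\neg p$, $\top$, $\bot$ and \$ by means of $\wedge$, $\vee$, $\bigcirc$ (next) and $\mathsf U$ (weak until). We write $\Box f$ for $f\,\mathsf U\,\bot$ and $p\to f$ for $\neg p\vee f$.

A *payment stream* is a sequence $b\in\{0,1\}^\omega$. We write $(\Gamma,b)\models f$ if $f$ holds at stage 0 of $\Gamma$ in the usual linear-time semantics, with \$ true at stage $i$ exactly when $b_i=1$. We need three facts.

- **(M)** If $(\Gamma,b)\models f$ and $b\le b'$ pointwise, then $(\Gamma,b')\models f$. This holds because \$ is never negated.
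- **(S)** If $(\Gamma,b)\not\models f$, then $f$ also fails on $\Gamma$ for all streams sharing a sufficiently long prefix with $b$. This holds because the failure of a weak until is witnessed by finitely many failures of its arguments (Sistla, 1994).
- **(P)** There is a computable *progression* function such that, for each state $s$ and bit $b_0$, $(s\Gamma,b_0b)\models f$ iff $(\Gamma,b)\models\mathrm{Prog}(b_0,s,f)$. Iterated progression of $f$ yields only Boolean combinations of subformulae of $f$ (Thiébaux et al., 2002, Algorithm 1 and Property 1).

A behavior $B$ induces on $\Gamma$ the stream $B[\Gamma]$, whose $i$-th bit is 1 iff $\Gamma(i)\in B$. We say that $B$ *honors* $f$ if $(\Gamma,B[\Gamma])\models f$ for every $\Gamma\in S^\omega$. Thiébaux et al. take $f$ to denote the intersection $B_f$ of all behaviors that honor it. They call $f$ *reward-normal* if, for all $\Gamma$ and $b$, we have $(\Gamma,b)\models f$ exactly when $b\ge B_f[\Gamma]$.

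## 3 KEEPING PROMISES

### 3.1 GUARANTEED VALUE AND SPAN

When $f$ is not reward-normal, the intersection $B_f$ need not honor $f$, and it can then understate what the agent is owed. We therefore minimise the value over the honoring behaviors instead of intersecting them.

**Definition 1** *A* promise *is a formula $f$ honored by some behavior. The* guaranteed value *of a policy is*
$$W(\pi)=\inf\{V(\pi,B)\mid B\text{ honors }f\}.$$

For a reward-normal formula, $W(\pi)=V(\pi,B_f)$. By (M), $f$ is a promise iff it holds on all of $S^\omega$ once \$ is replaced by $\top$. This is an LTL validity test, so it is decidable (Sistla and Clarke, 1985).

The payer's discretion is measured by how far apart two payments can be and still stand in for one another.

**Definition 2** *Let $k\in\{0,1,2,\ldots,\infty\}$. A formula $f$ has* span at most $k$ *if, whenever $(\Gamma,b)\not\models f$, there is an $i\ge 0$ such that $f$ still fails on $\Gamma$ after all bits of $b$ outside the window $[i,i+k]$ are set to 1.*

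Every formula has span at most $\infty$. We put
$$\sigma_k=\beta+\beta^2+\cdots+\beta^k,$$
so that $\sigma_0=0$ and $\sigma_\infty=\beta/(1-\beta)$.

### 3.2 EXAMPLES

Reward-normal formulae have span 0. If $g$ contains no $\mathsf U$ and nests $\bigcirc$ at most $k$ deep, then $\Box g$ has span at most $k$.

For instance, $\Box(p\to(\$\vee\bigcirc\$\vee\bigcirc\bigcirc\$))$ promises a payment within two steps of each $p$. No single payment is indispensable, so $B_f$ is empty. Yet any policy that reaches $p$ with positive probability has positive guaranteed value.

The promises used in our lower bound are, for $2\le k\le\infty$,
$$f_k=\Box\Big(\$\ \vee\ \big(\bigcirc(p\to \mathrm{pay}_k)\wedge\bigcirc\bigcirc(q\to\$)\big)\Big),$$
where $\mathrm{pay}_k=\bigwedge_{0\le j<k}\bigcirc^j\$$ for finite $k$, and $\mathrm{pay}_\infty=\Box\$$. The payer may skip any stage, at the price of two contingent liabilities. If $p$ holds at the next stage, $k$ consecutive instalments fall due. If $q$ holds two stages later, one payment falls due then. The span of $f_k$ is at most $k$.

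### 3.3 THE THRESHOLD

Let GUARANTEE$(k,\beta)$ be the following problem. The input is a decision process, a promise of span at most $k$, and a rational $\theta$. The question is whether some policy has $W(\pi)\ge\theta$. The bound on the span is an assumption on the input, which an algorithm need not verify.

**Theorem 1** *Let $0\le k\le\infty$, and let $0<\beta<1$ be rational.*

1. *If $\sigma_k\le1$, then* GUARANTEE$(k,\beta)$ *is decidable, and an optimal policy can be computed from a finite XMDP.*
2. *If $\sigma_k>1$, then it is undecidable. Its restriction to the single formula $f_k$ is $\Pi^0_1$-complete.*

*Both statements hold whether policies are randomised or required to be deterministic.*

The decidable range is as follows.

| span at most | 0 or 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| decidable iff | always | $\beta\le\frac{\sqrt5-1}{2}$ | $\beta\le0.5436\ldots$ | $\beta\le0.5187\ldots$ | $\beta\le\frac12$ |

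### 3.4 LAZY PROGRESSION

The original progression algorithm pays when withholding payment would reduce the formula to $\bot$. For arbitrary promises this can be too late. We instead withhold payment exactly when what remains is still a promise. Along a sequence $\Gamma$, put $g_0=f$ and
$$\lambda_i=\begin{cases}0&\text{if }\mathrm{Prog}(0,\Gamma_i,g_i)\text{ is a promise,}\\1&\text{otherwise,}\end{cases}\qquad g_{i+1}=\mathrm{Prog}(\lambda_i,\Gamma_i,g_i).$$
Since $\lambda_i$ depends only on $\Gamma(i)$, this defines a behavior $L_f$, which we call *lazy*.

Another honoring behavior can avoid one of the lazy payments only by having made an extra payment in the preceding $k$ steps. This gives a comparison on each trajectory separately.

**Theorem 2** *Let $f$ be a promise of span at most $k$. Then $L_f$ honors $f$. Moreover, for every $B$ honoring $f$ and every $\Gamma\in S^\omega$,*
$$\sum_i\beta^iL_f[\Gamma]_i\ \le\ \max(1,\sigma_k)\sum_i\beta^iB[\Gamma]_i .$$

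For $k\ge2$ the factor cannot be improved. Take $f_k$ and a trajectory on which $p$ holds only at stage 1 and $q$ never holds. The lazy payer spends $\sigma_k$, while paying at stage 0 costs 1.

The pairs $\langle\Gamma_i,g_i\rangle$ are the states of an XMDP for $L_f$. As with the original translation, they can be generated on demand by a forward search.

**Theorem 3** *Let $f$ be a promise of span at most $k$ with $n$ subformulae. Lazy progression yields an XMDP for $L_f$ with at most $|S|\,2^{2^n}$ states. Any optimal policy $\pi^*$ of this XMDP satisfies*
$$W(\pi^*)\ \ge\ \frac{\sup_\pi W(\pi)}{\max(1,\sigma_k)}.$$
*If $\sigma_k\le1$, then $W(\pi)=V(\pi,L_f)$ for every policy $\pi$.*

## 4 ABOVE THE THRESHOLD

In Sections 4.1–4.3 we fix $k$ and $\beta$ with $\sigma=\sigma_k>1$. It follows that $k\ge2$ and $\beta>1/2$. The promise is $f_k$.

There are two obstacles to a reduction. The formula remembers only a few recent payments, and just above the threshold an early payment is worthwhile only if it almost surely saves all $k$ instalments. We therefore run the simulation on a branch of small probability. Its entire storage is one real number, which can be thought of as the probability that the payer withholds a payment.

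### 4.1 REGISTER SYSTEMS

A *register system* has a finite set of *modes*, one of which, $s_0$, is initial. Each mode $s$ has a rational affine map $\varphi_s(x)=\alpha_sx+\gamma_s$ and a nonempty set of *options*. An option is a possibly empty set of modes other than $s_0$. We require that $\varphi_{s_0}$ be the constant 1, and that $\alpha_s\ge0$ and $\gamma_s\le0$ for all other modes.

A *path* is a finite sequence of modes starting with $s_0$. Its *register* is given by $x(s_0)=1$ and $x(ws)=\varphi_s(x(w))$.

**Definition 3** *A* safe tree *is a prefix-closed set $\mathcal T$ of paths containing $s_0$, such that every $w\in\mathcal T$ satisfies two conditions: $x(w)\in[0,1]$, and the last mode of $w$ has an option $O$ with $ws\in\mathcal T$ for all $s\in O$.*

The familiar encoding of two counters as $2^{-n_2}3^{-n_3}$, with tests carried out on side branches, gives the following.

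**Lemma 1** *From a possibly nondeterministic two-counter machine one can compute a register system that has a safe tree iff the machine has an infinite run from zero counters. Its options have at most two members, and its slopes $\alpha_s$ are at most 3.*

### 4.2 TRANSLATION INTO A DECISION PROCESS

Take a register system as in Lemma 1. Put
$$\rho=\tfrac14(1-1/\sigma),\qquad \eta=\rho/20,$$
and choose a positive integer $M$ with $M^2\ge4/\rho$. Add a mode $o$ with $\varphi_o=0$, and modes $d_0,\ldots,d_{M-1}$ with $\varphi_{d_j}(x)=Mx-j$. Each added mode has the single option $\emptyset$.

The original and added modes are the *working states* of the process, and $s_0$ is its initial state. Each working state $s$ has four *loop states* $c^s_1,\ldots,c^s_4$. There are four further states $P$, $Q$, $G$ and $Z$. The proposition $p$ holds only at $P$, and $q$ holds exactly at $Q$ and the loop states. Propositions not occurring in $f_k$ keep the states distinct.

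The transitions are listed below, with constants $\kappa$, $\delta$ and $C$ to be fixed shortly. Any probability not accounted for goes to $Z$.

1. At a working state $s$ there is an action $(O,j)$ for each option $O$ of $s$ and each $0\le j<M$. It leads
   - to each $s'\in O$ with probability $\eta$,
   - to $d_j$ with probability $\eta_O=\big(1/\beta-\eta\sum_{s'\in O}\alpha_{s'}^2\big)/M^2$,
   - to $o$ with probability $\rho-|O|\eta-\eta_O$,
   - to $c_1^s$ with probability $\rho$,
   - to $P$ with probability $\kappa$.
2. The transitions $c_1^s\to c_2^s\to c_3^s\to c_4^s$ have probability 1.
3. At $c_4^s$ there is an action for each $\tau\in\{0,\frac1{31},\frac2{31},\ldots,1\}$. It leads
   - to $c_1^s$ with probability $1/(32\beta^4)$,
   - to $Q$ with probability $2\delta\alpha_s(\tau-\gamma_s)/\beta$,
   - to $P$ with probability $2\delta(1-\tau)/\sigma$,
   - to $G$ with probability $\delta(C+2\tau\gamma_s-\gamma_s^2)/\beta$.
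4. With probability 1, $G$ leads to $P$, and $P$, $Q$ and $Z$ lead to $Z$.

Let $C=\max_s(2|\gamma_s|+\gamma_s^2)$. Choose a rational $0<\delta\le1/4$ small enough that the last three probabilities in item 3 always sum to at most $1/2$. Finally, put
$$e=\tfrac{32}{31}\beta\rho,\qquad \xi=(1-\beta^2)\beta\rho+\beta-\beta^3+2\beta^3\delta,\qquad \kappa=(1-e\xi)/\sigma .$$
The appendix checks that these are legitimate probabilities.

The construction has three ingredients. First, the exit from a working state to $P$ makes withholding a payment there cost nearly as much as making it, so that small side effects decide the payer's choice. This exit needs probability close to $1/\sigma$, which is where $\sigma>1$ is essential.

Second, the added modes balance the weights. Call a feasible history *working* if it ends in a working state, in which case all its states are working. Fix a policy and write $m$ for $m_\pi$. By the choice of $\eta_O$, every working history $w$ satisfies
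$$\sum_{s'}m(ws')=\beta\rho\,m(w),\qquad \sum_{s'}\alpha_{s'}^2\,m(ws')=m(w),\tag{1}$$
where $s'$ ranges over the working states.

Third, the loop lets the agent announce a real number. For a working history $w$ ending in $s$, let $\tau_r(w)$ be the expected value of the action chosen at $w(c_1^sc_2^sc_3^sc_4^s)^{r+1}$. The *announcement* at $w$ is
$$t(w)=\tfrac{31}{32}\sum_{r\ge0}32^{-r}\tau_r(w)\ \in[0,1].$$
A deterministic policy can announce any number in $[0,1]$ by taking $31\tau_r(w)$ to be its successive digits in base 32.

### 4.3 THE VALUE OF THE PROMISE

Let $z$ assign a number in $[0,1]$ to each working history, with 1 standing for a withheld payment. Define $y(s_0)=1$ and $y(ws)=\varphi_s(z(w))$. The guaranteed value turns out to be a difference of squared distances to the announcements. Put
$$K=e\beta^3\delta>0,\qquad \theta=\frac{1+e(\beta^2+\beta^3+\beta^3\delta C)}{1-\beta\rho}.$$

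**Lemma 2** *For every policy $\pi$, we have $W(\pi)=\theta+K\min_z\Phi(z)$, where*
$$\Phi(z)=\sum_{w\ \mathrm{working}}m(w)\Big[\big(z(w)-t(w)\big)^2-\big(y(w)-t(w)\big)^2\Big].$$

The payer can make every term nonpositive by keeping $z(w)$ as close to $y(w)$ as possible, and gains strictly if $y(w)$ ever leaves $[0,1]$. An agent who always announces the true register makes the two sums of squares cancel, by (1). Together these observations give the reduction.

**Theorem 4** *In the process of Section 4.2, every policy has $W(\pi)\le\theta$. If the register system has a safe tree, then a deterministic policy attains $\theta$. Conversely, if a policy attains $\theta$, then the paths of the register system that have positive weight under it form a safe tree.*

Besides undecidability, this shows that a suitable finite XMDP may fail to exist at all.

**Corollary 1** *If $\sigma_k>1$, there is a decision process in which optimal policies for $f_k$ exist, but none is computable and none is a stationary policy of a finite XMDP.*

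### 4.4 WHAT REMAINS COMPUTABLE

The negative result concerns exact planning. Discounting still allows the value to be approximated.

**Proposition 1** *For every decision process, promise and rational $0<\beta<1$, the supremum of $W$ is attained and can be computed to any prescribed precision. This holds both for randomised and for deterministic policies.*

The result also depends on payments being unobserved. For a reward-normal formula this restriction costs nothing, since the agent can work out what is owed. For a general promise, an agent who sees the payments learns which liabilities the payer has chosen to incur.

**Proposition 2** *If policies may also depend on the payments made so far, including the current one, then the optimal guaranteed value is rational and computable, for every decision process, promise and rational $0<\beta<1$.*

## 5 RELATED AND FUTURE WORK

The language, the notion of honoring a formula, and the progression function are all taken from (Thiébaux et al., 2002). Reward-normality is studied in (Slaney, 2005), and it remains a requirement of the planning method in (Thiébaux et al., 2006). Later proposals enlarge the class of behaviors that can be described (Gretton, 2014; Brafman et al., 2018), but planning is still against one reward function. Theorem 3 removes the requirement of normality when $\sigma_k\le1$. Theorem 1 shows that, for exact worst-case planning over all promises of a given span, no method can go further.

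Maximising the worst case over a set of models is the subject of robust MDPs. Uncertainty that is resolved independently at each step admits dynamic programming (Iyengar, 2005), as does an observed budget of deviations (Mannor et al., 2012). Proposition 2 is of this kind. A hidden choice among finitely many Markovian cost functions leads to a linear program (McMahan et al., 2003). Exact thresholds have recently been shown undecidable for non-rectangular robust MDPs with static uncertainty, by way of probabilistic automata (arXiv:2612.22698, 2026). In our setting the dynamics are known exactly. The only uncertainty is the timing of unit rewards, under one fixed constraint.

Our problem is close to one-sided partially observable stochastic games (Horák et al., 2023), which inherit undecidability from partially observable MDPs (Madani et al., 2003). Undecidability is also known for deterministic strategies in multi-objective stochastic games (Chen et al., 2013), and for the comparison of discounted-sum automata with several discount factors (Boker and Hefetz, 2023). Those reductions are free to design the hidden states, objectives or weights. Here the adversary chooses one bit per step under a fixed monotone formula, and this is too little for undecidability when $\sigma_k\le1$. The work lies in showing that any excess over 1 is enough.

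Several ingredients are borrowed. The counter encoding goes back to (Minsky, 1967), and checking it on side branches is standard for weighted timed games (Bouyer et al., 2006). The use of convexity to stop averages from imitating counter values was suggested to us by (Chodil and Kučera, 2024), where constraints on one- and two-step probabilities simulate counters in PCTL. Our version uses the quadratic score of (Brier, 1950), with the balance condition (1) making a sum of such scores linear in the payer's choices. The roots of $\beta+\cdots+\beta^k=1$ are classical in the study of expansions in non-integer bases, see e.g. (Erdős et al., 1990).

Theorem 1 classifies spans and not individual formulae. Above the threshold some promises, the reward-normal ones for instance, remain easy, and it would be useful to characterise those for which laziness is optimal at every discount factor. We have also left open the complexity of the approximation in Proposition 1. An anytime algorithm that starts from the lazy XMDP and closes the gap left by Theorem 3 would be a natural next step.

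## APPENDIX: PROOFS

### A.1 THEOREMS 2 AND 3

**Proof of Theorem 2.** Fix $\Gamma$ and let $\lambda=L_f[\Gamma]$. By (P),
$$\lambda_n=0\iff(\Gamma',\lambda_0\cdots\lambda_{n-1}01^\omega)\models f\ \text{ for all }\Gamma'\text{ extending }\Gamma(n).\tag{2}$$
We claim that, for every $\Gamma$ and $n$,
$$(\Gamma,\lambda_0\cdots\lambda_{n-1}1^\omega)\models f.\tag{3}$$
For $n=0$ this holds because $f$ is a promise. In passing from $n$ to $n+1$, the stream is unchanged if $\lambda_n=1$, and (2) applies if $\lambda_n=0$. By (3) and (S), $(\Gamma,\lambda)\models f$. Hence $L_f$ honors $f$.

Now let $B$ honor $f$, put $b=B[\Gamma]$, and suppose that $\lambda_n=1$ and $b_n=0$. By (2), the stream $\lambda_0\cdots\lambda_{n-1}01^\omega$ violates $f$ on some $\Gamma'$ extending $\Gamma(n)$. By Definition 2, so does a stream $\lambda'$ obtained from it by setting all bits outside some window $J=[i,i+k]$ to 1. We have $n\in J$, since otherwise $\lambda'\ge\lambda_0\cdots\lambda_{n-1}1^\omega$, contradicting (M) and (3) for $\Gamma'$.

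The stream $b'=B[\Gamma']$ satisfies $f$ on $\Gamma'$. By (M), there is a $j$ with $b'_j=1$ and $\lambda'_j=0$. Then $j\in J$ and $j\le n$, so $b_j=b'_j=1$. Since $b_n=0$, we have $j\ne n$. Thus
$$n-k\le j<n,\qquad b_j=1,\qquad\lambda_j=0 .$$
Charging each such $n$ to a corresponding $j$ gives
$$\sum_{n:\lambda_n>b_n}\beta^n\le\sigma_k\sum_{j:b_j>\lambda_j}\beta^j.$$
Adding the stages at which both streams pay proves the inequality. ∎

**Proof of Theorem 3.** Identify progressed formulae that are equal as Boolean functions of the $n$ subformulae of $f$. There are at most $2^{2^n}$ classes. The identification preserves the meaning of formulae, so by (P) it does not affect the lazy payments. By Theorem 2, every policy satisfies
$$W(\pi)\le V(\pi,L_f)\le\max(1,\sigma_k)\,W(\pi).$$
Both assertions follow, since $\pi^*$ maximises the middle term. ∎

### A.2 LEMMA 1

Call the counters $n_2$ and $n_3$. Besides $s_0$, the modes are:

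- *instruction modes* $[\ell,\mu]$, for each instruction $\ell$ and each $\mu\in\{\frac13,\frac12,1,2,3\}$, with map $x\mapsto\mu x$;
- *test modes* $[I,\mu]$, for each nonempty $I\subseteq\{2,3\}$ and each $\mu\in\{1,2,3\}$, with map $x\mapsto\mu x$;
- the modes $\mathsf{one}$ and $\mathsf{fail}$, with maps $x\mapsto x-1$ and $x\mapsto x-2$, each having the single option $\emptyset$.

The options of $[I,\mu]$ are $\{\mathsf{one}\}$ and the sets $\{[I,\nu]\}$ for $\nu\in I$. Consider a path ending in $[I,\mu]$ with register $x>0$. It can be continued safely iff $1/x$ is a possibly empty product of members of $I$. Indeed, the register cannot be multiplied forever and stay at most 1, so $\{\mathsf{one}\}$ must eventually be chosen, and this is safe only when the register equals 1. Conversely, such a product prescribes a finite safe continuation.

The only option of $s_0$ is $\{[\ell_0,1]\}$, where $\ell_0$ is the first instruction. The options of $[\ell,\mu]$ are as follows, where $\{\nu,\nu'\}=\{2,3\}$.

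| instruction $\ell$ | options |
|---|---|
| increment $n_\nu$, go to $\ell'$ | $\{[\ell',1/\nu]\}$ |
| if $n_\nu=0$ go to $\ell'$, else decrement it and go to $\ell''$ | $\{[\ell',1],\,[\{\nu'\},1]\}$ and $\{[\ell'',\nu],\,[\{2,3\},\nu]\}$ |
| go to $\ell'$ or $\ell''$ | $\{[\ell',1]\}$ and $\{[\ell'',1]\}$ |
| halt | $\{\mathsf{fail}\}$ |

Suppose that a path ends in $[\ell,\mu]$ with register $2^{-n_2}3^{-n_3}$, where $n_2,n_3\ge0$ are integers. In the second row, the test in the first option can be completed iff $n_\nu=0$, and the test in the second iff $n_\nu>0$. The halting option is never safe. So an option that occurs in a safe tree leads to an instruction mode whose register encodes a legal next configuration. Following such options from $s_0$ traces an infinite run. Conversely, an infinite run, together with its finite test branches, is a safe tree. ∎

### A.3 LEMMA 2

**The probabilities are legitimate.** We have $\eta\sum_{s'\in O}\alpha_{s'}^2\le18\eta<1<1/\beta<2$, so $0<\eta_O<2/M^2\le\rho/2$. Since $|O|\eta\le\rho/10$, the probability of $o$ is positive. Next, $0<e<1/3$ and $0<\xi<2$, so $0<\kappa<1/\sigma$. The probabilities in item 1 therefore sum to $2\rho+\kappa<1$.

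In item 3, $1/(32\beta^4)<1/2$. The other three probabilities are nonnegative by the sign conditions on $\alpha_s$ and $\gamma_s$ and the choice of $C$. They sum to at most $1/2$ by the choice of $\delta$.

**Step 1: liabilities.** The *liabilities* of a history $v$ are the histories $vss'$ with $q\in s'$, and the histories that extend some $vs$ with $p\in s$ by fewer than $k$ further states, possibly none. By the form of $f_k$, a behavior honors $f_k$ iff it contains all liabilities of every history that it omits.

In our process, a feasible liability either ends in a loop state or $Q$, or ends in $PZ^j$ with $0\le j<k$. It is a liability of exactly one history. Working histories and histories ending in $G$ are never feasible liabilities.

For a feasible history $v$ that is not working, the feasible liabilities of $v$ are as follows.

- If $v$ ends in $P$, $Q$ or $Z$, there are none.
- If $v$ ends in $G$, their total weight is $\sigma m(v)$.
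- If $v$ ends in $c_1^s$, $c_2^s$ or $c_3^s$, their total weight is at most $\beta^2m(v)$.
- If $v$ ends in $c_4^s$, their total weight is at most $(2\delta+\frac12)m(v)\le m(v)$. The two terms come from the exit to $P$ and the return through $c_1^sc_2^s$.

**Step 2: only the working histories leave a choice.** For $z$ with values in $\{0,1\}$, define a behavior $B_z$ by induction on length. It contains:

- all infeasible histories, and all histories ending in $G$;
- a working history $w$ iff $z(w)=0$;
- any other feasible history iff it is a liability of a history outside $B_z$.

By Step 1, $B_z$ honors $f_k$.

Let $B$ be any behavior honoring $f_k$, and choose $z$ so that $B_z$ agrees with $B$ on working histories. We show that $V(\pi,B_z)\le V(\pi,B)$ by charging the weight of each feasible $v\in B_z\setminus B$ to $B\setminus B_z$.

If $v$ ends in $G$, its feasible liabilities lie in $B\setminus B_z$ and weigh $\sigma m(v)\ge m(v)$. Charge $v$ to them. Otherwise, $v$ is a liability of some $v'\notin B_z$. Since $v\notin B$, we have $v'\in B$. So $v'$ is not working and does not end in $G$, and it must end in a loop state. Charge $v$ to $v'$. By Step 1, the total charge to $v'$ is at most $m(v')$.

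Charges of the first kind fall on disjoint sets of histories ending in $P$ or $Z$, and charges of the second kind fall on histories ending in loop states. Nothing is overcharged. Hence $W(\pi)=\inf_zV(\pi,B_z)$, over all $z$ with values in $\{0,1\}$.

**Step 3: the cost of $B_z$.** Group the feasible histories by their longest working prefix $w$. Put $u(s_0)=0$ and $u(w's)=z(w')$, so that $y(w)=\varphi_s(u(w))$ when $w$ ends in $s$. Fix such a $w$, and omit the argument $w$ and the index $s$.

The history $w$ and its direct exit to $P$ cost
$$m(w)(1-z+\kappa\sigma z)=m(w)(1-e\xi z).$$

A loop state is paid iff the history two steps earlier exists and is unpaid. So in every round of the loop, the payments at $c_1,c_2,c_3,c_4$ are $u,\ z,\ 1-u,\ 1-z$. Consequently an exit to $Q$ is paid iff $u=1$, and an exit to $P$ triggers the instalments iff $z=1$. An exit to $G$ costs one payment.

In round $r\ge0$, the visit to $c_1$ has weight $m(w)\beta\rho\,32^{-r}$. The round and its exits cost this weight times
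$$u+\beta z+\beta^2(1-u)+\beta^3(1-z)+\beta^3\delta\big[2\alpha(\tau_r-\gamma)u+2(1-\tau_r)z+C+2\tau_r\gamma-\gamma^2\big].$$
This expression is affine in $\tau_r$. Summing over $r$ therefore gives $m(w)e$ times the same expression with $t$ in place of $\tau_r$. The square bracket then equals $2z+C+h$, where
$$h=2t(\alpha u+\gamma-z)-2\alpha\gamma u-\gamma^2 .\tag{4}$$
By the definitions of $\xi$, $\theta$ and $K$, the whole group of $w$ costs
$$m(w)\big[(1-\beta\rho)\theta+e(1-\beta^2)(u-\beta\rho z)+Kh\big].$$
The first identity in (1) gives $\sum_wm(w)=1/(1-\beta\rho)$ and $\sum_wm(w)u(w)=\beta\rho\sum_wm(w)z(w)$. Here and below, sums range over working histories and converge absolutely. Thus
$$V(\pi,B_z)=\theta+K\sum_wm(w)h(w).$$

**Step 4: completing the squares.** By (4), $\sum_wm(w)h(w)$ is an affine function of $z$ with absolutely summable coefficients. Its minimum over $[0,1]$-valued functions $z$ is therefore attained at a $\{0,1\}$-valued one. For all real $u$ and $z$, with $y=\alpha u+\gamma$, we have
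$$h=(z-t)^2-(y-t)^2+\alpha^2u^2-z^2 .$$
By the second identity in (1), the terms $m(w)(\alpha^2u^2-z^2)$ sum to zero. So $\sum_wm(w)h(w)=\Phi(z)$ for every $[0,1]$-valued $z$, which proves the lemma. ∎

### A.4 THEOREM 4 AND COROLLARY 1

**Proof of Theorem 4.** Extend the register $x(\cdot)$ to all working histories by the same recursion.

Let $\pi$ be any policy. By induction on length, define $z(w)$ to be the point of $[0,1]$ nearest to $y(w)$. Since $t(w)\in[0,1]$, we have $|z(w)-t(w)|\le|y(w)-t(w)|$, with strict inequality if $y(w)\notin[0,1]$. So $\Phi(z)\le0$, and $W(\pi)\le\theta$ by Lemma 2.

If $W(\pi)=\theta$, then $\Phi(z)=0$. Hence $y(w)\in[0,1]$ whenever $m(w)>0$, and induction gives $z(w)=y(w)=x(w)$ for all such $w$. At any path $w$ of positive weight, some action $(O,j)$ has positive probability, and then $ws$ has positive weight for every $s\in O$. The paths of positive weight thus form a safe tree.

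Now let $\mathcal T$ be a safe tree, and define a deterministic policy as follows. At a working history $w$ with $x(w)\in[0,1]$, it plays an action $(O,j)$ with $Mx(w)-j\in[0,1]$. If $w\in\mathcal T$, the option $O$ is one provided by Definition 3. In the loop following $w$, it announces $t(w)=x(w)$. All other choices are arbitrary.

By induction, every working history of positive weight has its register in $[0,1]$, and either belongs to $\mathcal T$ or ends in an added mode. For every $z$ we have $y(s_0)-t(s_0)=0$. Whenever $m(ws)>0$, we also have
$$y(ws)-t(ws)=\varphi_s(z(w))-\varphi_s(x(w))=\alpha_s\big(z(w)-t(w)\big).$$
The second identity in (1) now gives
$$\sum_wm(w)\big(y(w)-t(w)\big)^2=\sum_wm(w)\big(z(w)-t(w)\big)^2 .$$
So $\Phi$ vanishes identically, and the policy attains $\theta$. ∎

**Proof of Corollary 1.** There is a decidable infinite binary tree with no computable infinite branch (Kleene, 1952). Take a nondeterministic two-counter machine that guesses successive bits and halts as soon as the guessed string leaves this tree. It has an infinite run, but no computable one. In the corresponding process the optimal value is $\theta$, and it is attained.

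Let $\pi$ be optimal. Starting from $s_0$, repeatedly select an action $(O,j)$ of positive probability and move to the instruction mode in $O$. By Theorem 4 and the proof of Lemma 1, this traces an infinite run of the machine. If the probabilities of $\pi$ are computable to arbitrary precision, such an action can be found by search. If $\pi$ is stationary on a finite XMDP, it can be read from a finite table. In either case the run is computable, a contradiction. ∎

### A.5 PROPOSITIONS 1 AND 2, AND THEOREM 1

**Proof of Proposition 1.** Both classes of policies are compact in the product topology. Each $V(\cdot,B)$ is continuous, so $W$ is upper semicontinuous and attains a maximum $W^*$.

Let $W_n^*$ be the optimal guaranteed value when only payments at histories with $|w|<n$ are counted. Then
$$W_n^*\le W^*\le W_n^*+\beta^n/(1-\beta).\tag{5}$$
By (M), a set of such histories is the restriction of an honoring behavior iff it honors $f$ once all longer histories are added. By (P), this amounts to finitely many validity tests. So the finitely many possible restrictions can be listed.

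For deterministic policies, $W_n^*$ is then found by enumeration. For randomised policies, take as variables the probabilities $\zeta(w,a)\ge0$ of seeing $w$ and then playing $a$. They are characterised by $\sum_a\zeta(s_0,a)=1$ and, for $w$ ending in $s$,
$$\sum_{a'}\zeta(ws',a')=\sum_a\zeta(w,a)\Pr(s,a,s').$$
The objective is a minimum of finitely many linear functions of $\zeta$, so $W_n^*$ is the value of a linear program. ∎

**Proof of Proposition 2.** Consider the game whose positions are the pairs $\langle s,g\rangle$, where $g$ is a promise obtained by progressing $f$, identified as in the proof of Theorem 3. The payer chooses a bit $b_0$ such that $g'=\mathrm{Prog}(b_0,s,g)$ is a promise. The bit 1 always qualifies. The agent then chooses an action $a$, and play moves to $\langle s',g'\rangle$ with probability $\Pr(s,a,s')$. The reward is $b_0$.

By (M), (S) and (P), a behavior honors $f$ iff progression along its payments produces only promises. So every honoring behavior is a legal strategy for the payer. Conversely, every deterministic stationary strategy of the payer defines an honoring behavior, with payment at all infeasible histories.

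A finite discounted stochastic game of perfect information has optimal deterministic stationary strategies for both players (Shapley, 1953; Filar and Vrieze, 1997). Its value is therefore the optimal guaranteed value. It is obtained by enumerating pairs of such strategies and solving rational linear systems. ∎

**Proof of Theorem 1.** If $\sigma_k\le1$, Theorem 3 reduces the problem to a finite MDP, which has a deterministic optimal policy.

Suppose that $\sigma_k>1$. Non-halting of deterministic two-counter machines from zero counters is $\Pi^0_1$-complete (Minsky, 1967). Lemma 1 and Theorem 4 reduce it to the problem for $f_k$, for either class of policies. For membership in $\Pi^0_1$, Proposition 1 and (5) show that some policy guarantees $\theta$ iff $W_n^*+\beta^n/(1-\beta)\ge\theta$ for all $n$. ∎
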